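\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sr}{\operatorname{rank}_{\pm}}
\newcommand{\UPP}{\mathsf{UPP}}
\newcommand{\UPPcc}{\mathsf{UPP}^{\mathrm{cc}}}
\newcommand{\Grid}{\mathcal{H}_{\mathrm{grid}}}
\newcommand{\Cube}{\mathcal{H}_{\mathrm{cube}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Intersection of Two Halfspaces Has Exponential Sign-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
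\maketitle

\begin{abstract}
A screening process with two linear tests accepts an intersection of two halfspaces. We ask whether some feature map, chosen in advance, turns every such process into a single linear test. We prove that any such map on $\R^n$ needs $2^{\Omega(n)}$ features, and that any such map on the Boolean cube needs $n^{\Omega(\sqrt n)}$. The best previous lower bound was $n^{\Omega(\log n)}$. Over a wide range of weights our bounds are tight up to the constant in the exponent, so that low-degree monomials are an essentially optimal choice of features.

As a consequence, the unbounded-error communication class $\UPPcc$ is not closed under intersection. We exhibit an explicit problem on $N$ bits with cost $O(\log N)$ such that the conjunction of two copies has cost $\Theta(\sqrt N)$. This answers a question of G\"o\"os, Pitassi and Watson and of Bun, Mande and Thaler.
\end{abstract}

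\section{Introduction}

Consider a firm that regards an applicant as qualified when she passes two linear tests, say one for technical skill and one for reliability. This is the smallest nontrivial case of the screening model in Stangl's thesis \cite[Chapter 5]{stangl}, which is based on work with Cohen, Sharifi-Malvajerdi, Vakilian and Ziani \cite{cohen}. In that model the tests are known. The thesis proposes, as future work, a firm that has to learn them. Even if no applicant is strategic, this firm must learn an intersection of two halfspaces under an arbitrary distribution, one of the oldest problems in learning theory.

The usual way to learn a nonlinear rule is to make it linear. One fixes a feature map $\phi:\mathcal X\to\R^r$ under which every rule in the class becomes a halfspace, and then runs empirical risk minimization by linear programming. The least $r$ for which this is possible is the \emph{dimension complexity}, or \emph{sign-rank}, of the class. For two halfspaces, low-degree monomials are known to fail as features \cite{sherstov1,sherstov2}. A feature map, however, can be any function at all. It can be discontinuous, and it can depend on the individual digits of its input. This leaves the following question.

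\begin{center}
\emph{How many features are needed to replace every pair of linear tests by one linear test?}
\end{center}

The same question arises in communication complexity. The logarithm of the sign-rank of a matrix is, up to an additive constant, its unbounded-error communication cost \cite{paturi}. Problems of polylogarithmic cost form the class $\UPPcc$ of Babai, Frankl and Simon \cite{bfs}. Its Turing machine counterpart $\mathsf{PP}$ is closed under intersection \cite{brs}. Whether $\UPPcc$ is closed under intersection has been open \cite{gpw,bmt}.

\subsection{Our Contributions}

\begin{enumerate}
\item Intersections of two halfspaces in $\R^n$ have sign-rank $2^{\Omega(n)}$. This holds already when all weights and coordinates are $O(n)$-bit integers. Over $\{\pm1\}^n$ the sign-rank is $n^{\Omega(\sqrt n)}$. A single halfspace has sign-rank at most $n+1$ on any finite domain.
\item We determine the dependence on the weights (Theorem~\ref{thm:tight}). With $L$-bit weights, the sign-rank over the cube is $n^{\Theta(L)}$ for $\log n\le L\le\sqrt n$. Over $L$-bit integer points it is $(2n/L)^{\Theta(L)}$ for $\log n\le L\le n$.
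\item $\UPPcc$ is not closed under intersection. The only Boolean operations that preserve it are parities and their negations (Corollary~\ref{cor:upp}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Polynomial features.}
Minsky and Papert \cite{minsky} showed that no fixed degree suffices to represent an intersection of two halfspaces as the sign of a polynomial. For two majorities on $n$ bits, O'Donnell and Servedio \cite{os} proved that degree $\Omega(\log n/\log\log n)$ is needed, and Sherstov \cite{sherstov1} obtained the optimal $\Omega(\log n)$. For general weights Sherstov proved lower bounds of $\Omega(\sqrt n)$ and then $\Omega(n)$ \cite{sherstov1,sherstov2}. In the other direction, degree $O(\log(nW))$ suffices for weights at most $W$, by work of Beigel, Reingold and Spielman \cite{brs}. Klivans, O'Donnell and Servedio \cite{kos} turned this into a learning algorithm.

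\paragraph{Arbitrary features.}
Closest to our work is the paper of Bun, Mande and Thaler \cite{bmt}. They proved that intersections of two majorities have sign-rank $n^{\Omega(\log n)}$, so that intersection can raise the unbounded-error cost from $O(\log n)$ to $\Theta(\log^2 n)$. To our knowledge this was the best lower bound for any two halfspaces. It does not take a problem out of $\UPPcc$. Their proof follows the method of Razborov and Sherstov \cite{rs}, which combines Forster's theorem \cite{forster} with a smooth dual polynomial and a pattern matrix. We also use Forster's theorem, but neither of the other two ingredients.

\paragraph{Algorithms that adapt to the data.}
Alman, Patel and Servedio \cite{aps} recently learned intersections of two halfspaces over $\R^n$ in time $2^{\tilde O(\sqrt n)}$; see also \cite{twohalf}. Patel and Vempala \cite{pv} obtained a similar running time for polynomially many halfspaces with an inverse polynomial margin. Our lower bound shows that no fixed feature map can match the running time of \cite{aps}.

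\paragraph{Techniques.}
Our main tool is that averaging over pairs of vectors with a prescribed inner product is strongly smoothing in high dimension. Klartag and Regev \cite{kr} used a related property of the spherical Radon transform for a bounded-error lower bound. The Hermite calculation we use is familiar from statistical query lower bounds \cite{dks}. Lemma~\ref{lem:corner} is a robust form of the degree bound for majorities in \cite{sherstov1}. Its proof uses points at which one monomial outweighs all the others, a condition called lopsidedness in the theory of amoebas \cite{purbhoo}.

\subsection{Roadmap}
Section~\ref{sec:model} gives the model and an example. Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:discussion} discusses limitations and open questions. The remaining proofs are in Section~\ref{sec:deferred}.

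\section{Our Model}\label{sec:model}

\subsection{Definitions}
We write $+1$ for acceptance and $-1$ for rejection. Norms of vectors are Euclidean and $\log$ is in base $2$. For a pair of scores $t=(t_1,t_2)\in\R^2$, let
\[
q(t)=\begin{cases}+1&\text{if } t_1\ge0\text{ and }t_2\ge0,\\-1&\text{otherwise.}\end{cases}
\]
A screening process with two linear tests is a classifier $h(y)=q(a_1\cdot y-b_1,\;a_2\cdot y-b_2)$. Let $I_W=\{-W,\dots,W\}$. We write $\Grid(n,W)$ for the class of these classifiers on the domain $I_W^n$, with all weights and thresholds in $I_W$. We write $\Cube(n,W)$ for the same classifiers on the domain $\{\pm1\}^n$.

\begin{definition}[Sign-Rank]
The sign-rank $\sr(F)$ of a finite matrix $F$ with entries $\pm1$ is the least $r$ for which there are vectors $u_a,v_y\in\R^r$ with $F(a,y)\ip{u_a}{v_y}>0$ for every row $a$ and column $y$. The sign-rank of a class of classifiers is that of the matrix with entries $h(y)$.
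\end{definition}

Here $v_y$ is the feature vector of applicant $y$, and $u_a$ is the single linear test that replaces classifier $a$. Allowing that test a threshold changes $r$ by at most one.

\begin{definition}[Unbounded-Error Communication]
For a two-party function $g$, let $\UPP(g)$ be the least cost of a private-coin protocol that is correct on every input with probability greater than $1/2$. The class $\UPPcc$ consists of the families of functions on $N$-bit inputs with $\UPP(g)\le(\log N)^{O(1)}$.
\end{definition}

\subsection{An Illustrative Example}

\begin{example}\label{ex:corner}
Suppose a smooth function $f$ of the two scores satisfies $q(t)f(t)\ge0$ everywhere. We claim that its Taylor series at the origin is zero. Otherwise, let $p$ be the nonzero homogeneous part of lowest degree. Rescaling towards the origin gives $q(t)p(t)\ge0$. If the degree is even, then $p(t)=p(-t)$, and comparing the first and third quadrants shows that $p$ vanishes on the first. If the degree is odd, then $p(t)=-p(-t)$, and comparing the second and fourth quadrants shows that $p$ vanishes on the second. In both cases $p=0$, a contradiction.
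\end{example}

This classical observation rules out polynomials in the scores. It appears to say nothing about general features, since $\ip{u_a}{v_y}$ need not be smooth and need not be a function of the scores. Our approach is to average $\ip{u_a}{v_y}$ over all pairs $(a,y)$ that have given scores. We will see that in high dimension this average has many small derivatives, whatever the features are.

\subsection{Results We Use}

\begin{fact}[Forster \cite{forster}]\label{fact:forster}
Let $v_1,\dots,v_S\in\R^r$, where $S\ge r$ and any $r$ of the vectors are linearly independent. There is an invertible matrix $A$ such that the unit vectors $v_i'=Av_i/\|Av_i\|$ satisfy $\frac1S\sum_i v_i'v_i'^{\top}=\frac1r I$.
\end{fact}

\begin{fact}[Paturi and Simon \cite{paturi}]\label{fact:ps}
$\UPP(g)=\log\sr(g)\pm O(1)$.
\end{fact}

\begin{fact}[Beigel, Reingold and Spielman \cite{brs}; see also \cite{kos}]\label{fact:brs}
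For every $B\ge2$ there is a bivariate polynomial $p$ of degree $O(\log B)$ with $q(t)p(t)>0$ for all $t\in I_B^2$.
\end{fact}

\begin{fact}[Hermite Polynomials]\label{fact:hermite}
Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite basis of $L^2(N(0,1))$.
\begin{enumerate}
\item[(i)] $\psi_\ell'=\sqrt\ell\,\psi_{\ell-1}$.
\item[(ii)] If $s\sim N(\theta t,1-\theta^2)$, then $\E\,\psi_\ell(s)=\theta^\ell\psi_\ell(t)$.
\item[(iii)] If $s,s'$ are jointly Gaussian standard normals with correlation $\rho$, then $\E\,\psi_\ell(s)\psi_{\ell'}(s')$ equals $\rho^\ell$ for $\ell=\ell'$ and $0$ otherwise.
\item[(iv)] $|\psi_\ell(t)|\le e^{t^2/4}$ for all $\ell$ and all real $t$ \cite{indritz}.
\end{enumerate}
\end{fact}

\section{Main Results}\label{sec:results}

Our lower bound holds even when the two tests have threshold zero and read disjoint blocks of $d$ coordinates. Let $Y=I_W^d$ (the \emph{grid case}) or $Y=\{\pm1\}^d$ (the \emph{cube case}). Define
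\begin{equation}\label{eq:F}
F\big((a_1,a_2),(y_1,y_2)\big)=q(a_1\cdot y_1,\;a_2\cdot y_2),\qquad a_1,a_2\in I_W^d,\quad y_1,y_2\in Y.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be even and let $W\ge2^{40k}d^3$ be an integer. Suppose that $k\le cd$ in the grid case, and that $k\le c\sqrt d$ in the cube case. Then
\[
\sr(F)\ge(d/k)^{k/32}.
\]
\end{theorem}

The parameter $k$ is proportional to the number of bits in a weight. Comparing with Fact~\ref{fact:brs} gives matching bounds.

\begin{theorem}[Tight Bounds]\label{thm:tight}
Let $n$ be sufficiently large, let $W\ge n$ be an integer, and let $L=\log W$.
\begin{enumerate}
\item[(a)] If $L\le n$, then $\sr(\Grid(n,W))=(2n/L)^{\Theta(L)}$.
\item[(b)] If $L\le\sqrt n$, then $\sr(\Cube(n,W))=n^{\Theta(L)}$.
\end{enumerate}
In particular, intersections of two halfspaces need $2^{\Omega(n)}$ features over $\R^n$ and $n^{\Omega(\sqrt n)}$ features over $\{\pm1\}^n$.
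\end{theorem}

Both upper bounds are attained by the monomials of degree $O(L)$. In these ranges, no other choice of features can improve on them by more than a constant factor in the exponent.

For a two-party function $g$, let $g\wedge g$ be the conjunction of two copies of $g$ on disjoint inputs.

\begin{corollary}[$\UPPcc$ Is Not Closed Under Intersection]\label{cor:upp}
For $a,y\in I_{2^d}^d$, let $g(a,y)=+1$ if and only if $a\cdot y\ge0$. The inputs have $N=\Theta(d^2)$ bits, and
\[
\UPP(g)=O(\log N),\qquad \UPP(g\wedge g)=\Theta(\sqrt N).
\]
Moreover, $\UPPcc$ is closed under a fixed Boolean operation if and only if that operation is affine over $\mathbb F_2$.
\end{corollary}

\section{Proof of Main Theorem}\label{sec:proof}

We first describe the plan. Section~\ref{sec:corner} proves a version of Example~\ref{ex:corner} that tolerates errors and uses only $O(k)$ bits of precision. Section~\ref{sec:average} averages an arbitrary representation of $F$ into a smooth function of the two scores. Section~\ref{sec:flat} shows that this function is nearly flat at the origin, and hence has a tiny mean. Section~\ref{sec:finish} compares that mean with the lower bound that Forster's theorem gives for a representation of low rank.

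\subsection{Polynomials Near a Corner}\label{sec:corner}

Let $\lambda=2^{-20k}$ and $\Gamma=\{32^{-\ell}:\ell=0,1,\dots,4k\}\subset[\lambda,1]$.

\begin{lemma}\label{lem:corner}
Let $p(t)=\sum_{i+j<k}c_{ij}t_1^it_2^j$. Suppose that $q(t)p(t)\ge-1$ whenever $|t_1|,|t_2|\in\Gamma$. Then $|c_{ij}|\le2\lambda^{-(i+j)}$ for all $i,j$.
\end{lemma}

\begin{proof}
Assume $p\ne0$. The \emph{leader} at a point $s\in\Gamma^2$ is the pair $(i,j)$ that maximizes $|c_{ij}|s_1^is_2^j$, with ties broken by a fixed order on pairs.

Consider a row of $\Gamma^2$, on which $s_2$ is fixed. The logarithm of each nonzero term is an affine function of $\log s_1$, so the points at which a given pair leads are consecutive. Two pairs with the same $i$ cannot both lead in the row, because their terms have a constant ratio. Hence the leader changes at most $k-1$ times along the row. The same holds for columns.

There are $4k-1$ interior rows and $4k-1$ interior columns. In each of them, at most $2(k-1)$ points are adjacent to a change. Since $2(4k-1)\cdot2(k-1)<(4k-1)^2$, some interior point $s$ has the same leader $(i^*,j^*)$ as all four of its neighbors. Let $\mu=|c_{i^*j^*}|s_1^{i^*}s_2^{j^*}$.

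Take another pair $(i,j)$ and let $\ell=\max(|i-i^*|,|j-j^*|)$. Moving from $s$ to a suitable neighbor multiplies the ratio of its term to the leading term by $32^\ell$, and the ratio is still at most $1$ there. Thus $|c_{ij}|s_1^is_2^j\le32^{-\ell}\mu$. There are at most $8\ell$ pairs for each $\ell$. So the terms other than the leader have total magnitude at most
\[
\mu\sum_{\ell\ge1}8\ell\cdot32^{-\ell}=\frac{256}{961}\,\mu<\frac\mu2 .
\]

At each of the four points $(\pm s_1,\pm s_2)$, therefore, $p$ has the sign of its leading monomial and $|p|\ge\mu/2$. The signs of a monomial at these points have product $+1$, whereas the values of $q$ have product $-1$. So $qp\le-\mu/2$ at one of the points, which gives $\mu\le2$. Finally, $|c_{ij}|\lambda^{i+j}\le|c_{ij}|s_1^is_2^j\le\mu$.
\end{proof}

\subsection{Averaging Over Tests and Applicants}\label{sec:average}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main}, with $c$ sufficiently small. In both cases $2\le k\le cd$, so $d$ is large. Set
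\[
\eta=\frac\lambda d,\qquad \tau=\eta\lambda,\qquad \nu=\frac{\tau}{8d},\qquad \theta=\sqrt{1-\nu^2},\qquad \sigma=2\Big(\frac kd\Big)^{1/4}\le\frac18 .
\]

\paragraph{A random entry.}
Let $w_1,w_2\sim N(0,I_d)$, where $I_d$ here denotes the identity matrix. Let $x_1,x_2$ be uniform on the unit sphere of $\R^d$ in the grid case, and uniform on $\{\pm1/\sqrt d\}^d$ in the cube case. All four vectors are independent. Let $a(w)\in I_W^d$ be obtained by rounding each coordinate of $Ww/\|w\|$ to a nearest integer. Let $y(x)\in Y$ be the rounding of $Wx$ in the grid case, and $\sqrt d\,x$ in the cube case. These choices select the row $(a(w_1),a(w_2))$ and, independently, the column $(y(x_1),y(x_2))$. For a real matrix $H$ with the same rows and columns as $F$, we write $\E H$ for the expectation of the selected entry.

\begin{definition}
The matrix $H$ is \emph{normalized} if $H(a,y)=\ip{u_a}{v_y}$ for vectors of norm at most $1$ in some finite dimension. It is \emph{consistent} if $F(a,y)H(a,y)\ge0$ for every entry.
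\end{definition}

\paragraph{Prescribing the scores.}
Let
\[
M(t,s)=\frac1\nu\exp\Big(\frac{s^2}2-\frac{(s-\theta t)^2}{2\nu^2}\Big).
\]
As a function of $s$, this is the density of $N(\theta t,\nu^2)$ with respect to $N(0,1)$. Define
\[
f_H(t_1,t_2)=\E\big[H\cdot M(t_1,w_1\cdot x_1)\,M(t_2,w_2\cdot x_2)\big].
\]
Given $x$, the score $w\cdot x$ is standard normal and independent of the component of $w$ orthogonal to $x$. So $f_H(t)$ is the mean of $H$ under a new law, in which $x_1,x_2$ keep their distribution and each block has
\begin{equation}\label{eq:tilted}
w=\big(\theta t+\nu\,\zeta\cdot x\big)\,x+\big(\zeta-(\zeta\cdot x)\,x\big).
\end{equation}
Here $t$ is the prescribed score of the block, and $\zeta$ is an independent standard Gaussian vector. If $t$ is itself standard normal, then \eqref{eq:tilted} is a standard Gaussian vector independent of $x$. Hence, for a standard Gaussian $T\in\R^2$,
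\begin{equation}\label{eq:mean}
\E f_H(T)=\E H .
\end{equation}

We first check that $f_H$ has nearly the right sign away from the axes.

\begin{lemma}\label{lem:sign}
If $H$ is normalized and consistent, then $q(t)f_H(t)\ge-\eta^k$ whenever $\tau\le|t_1|,|t_2|\le1$.
\end{lemma}

\begin{proof}
Consider one block under the law \eqref{eq:tilted}, and suppose that $\|\zeta\|\le2d-1$. Then $\|w\|\le2d$ and $|w\cdot x-\theta t|\le2d\nu=\tau/4$.

Let $\hat a=a(w)/W$. Let $\hat y=y(x)/W$ in the grid case and $\hat y=x$ in the cube case. These vectors are within $\sqrt d/(2W)$ of the unit vectors $w/\|w\|$ and $x$. Therefore
\[
\big|\,\|w\|\,\hat a\cdot\hat y-w\cdot x\,\big|\le\|w\|\cdot\frac{2\sqrt d}W\le\frac{4d^{3/2}}W\le\frac\tau4 ,
\]
where we used $\tau=2^{-40k}/d$, $W\ge2^{40k}d^3$ and $d\ge256$. Since $\theta|t|>\tau/2$, the number $a(w)\cdot y(x)$ is nonzero and has the sign of $t$.

By Gaussian concentration, $\Pr[\|\zeta\|>2d-1]\le\exp(-(2d-1-\sqrt d)^2/2)\le e^{-d^2/2}$. So the selected entry of $F$ equals $q(t_1,t_2)$ except with probability $2e^{-d^2/2}$. As $H$ is consistent and $|H|\le1$, we get $q(t)f_H(t)\ge-2e^{-d^2/2}$. For $k\le cd$ and small $c$, we have $2e^{-d^2/2}\le2^{-20k^2}d^{-k}=\eta^k$.
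\end{proof}

The smoothness of $f_H$ comes from the fact that two independent applicants are usually almost orthogonal, and very rarely almost parallel. The next lemma is the only place where the cube case needs the stronger restriction on $k$.

\begin{lemma}\label{lem:angle}
Let $\rho=x\cdot x'$, where $x,x'$ are independent copies of $x_1$. For integers $0\le i\le k$ and $1\le p\le2k+2$,
\[
\E\rho^{2i}\le(k/d)^i\qquad\text{and}\qquad\E\,(1-\theta^2|\rho|)^{-p}\le4^p .
\]
\end{lemma}

\begin{proof}
On both the sphere and the cube, the even moments of $\sqrt d\,\rho$ are at most those of a standard normal. So $\E\rho^{2i}\le(2i-1)!!/d^i\le(k/d)^i$.

On the sphere, $1-\theta^2|\rho|\ge(1-\rho^2)/2$, and $1-\rho^2$ has the distribution $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Since $2p\le d-2$,
\[
\E(1-\rho^2)^{-p}=\prod_{\ell=1}^p\frac{d-2\ell}{d-1-2\ell}\le2^p .
\]

On the cube, Hoeffding's inequality gives $\Pr[|\rho|>1/2]\le2e^{-d/8}$, and always $1-\theta^2|\rho|\ge\nu^2$. So the expectation is at most $2^p+2e^{-d/8}\nu^{-2p}$. Now $1/\nu=8d^22^{40k}$. For $k\le c\sqrt d$ and small $c$, this gives $(4k+4)\ln(1/\nu)\le d/8$. The expectation is then at most $2^p+2\le4^p$.
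\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
If $H$ is normalized, then $f_H$ is smooth, and for all $t\in\R^2$ and $0\le i,j\le k$,
\[
\big|\partial_1^i\partial_2^jf_H(t)\big|\le4\,e^{\|t\|^2/4}\sqrt{i!\,j!}\;\sigma^{i+j}.
\]
\end{lemma}

\begin{proof}
Each derivative $\partial_t^iM(t,s)$ is bounded in $s$, locally uniformly in $t$, because $\nu<1$. We may therefore differentiate under every expectation.

Consider one block. Fix $t\in\R$ and $i\le k$, and let $\kappa(s)=\partial_t^iM(t,s)$. Define an operator from square-integrable functions of $x$ to square-integrable functions of $w$ by
\[
(K_{i,t}v)(w)=\E_x\big[\kappa(w\cdot x)\,v(x)\big].
\]
By parts (i) and (ii) of Fact~\ref{fact:hermite}, the Hermite coefficients of $\kappa$ are $\kappa_\ell=0$ for $\ell<i$, and
\[
\kappa_\ell=\theta^\ell\psi_\ell^{(i)}(t)=\theta^\ell\sqrt{\frac{\ell!}{(\ell-i)!}}\;\psi_{\ell-i}(t)\qquad(\ell\ge i).
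\]
By part (iii),
\[
\|K_{i,t}v\|^2=\E_{x,x'}\Big[v(x)v(x')\sum_\ell\kappa_\ell^2\rho^\ell\Big]\le\|v\|^2\cdot\E\sum_\ell\kappa_\ell^2|\rho|^\ell .
\]
The inequality uses $|v(x)v(x')|\le(v(x)^2+v(x')^2)/2$, and that the law of $\rho$ given either vector does not depend on that vector.

For $0\le z<1$ we have $\sum_{\ell\ge i}\frac{\ell!}{(\ell-i)!}z^\ell=i!\,z^i(1-z)^{-(i+1)}$. Apply this with $z=\theta^2|\rho|$. Together with part (iv), Cauchy--Schwarz and Lemma~\ref{lem:angle}, it gives
\[
\|K_{i,t}\|^2\le e^{t^2/2}\,i!\;\E\frac{|\rho|^i}{(1-\theta^2|\rho|)^{i+1}}\le e^{t^2/2}\,i!\,\Big(\frac kd\Big)^{i/2}4^{i+1}.
\]
That is, $\|K_{i,t}\|\le2e^{t^2/4}\sqrt{i!}\,\sigma^i$.

Now write the selected entry of $H$ in coordinates as $\sum_e u_e(w_1,w_2)\,v_e(x_1,x_2)$. Since $H$ is normalized, the $L^2$ norms satisfy $\sum_e\|u_e\|^2\le1$ and $\sum_e\|v_e\|^2\le1$. The two blocks are independent, so
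\[
\big|\partial_1^i\partial_2^jf_H(t)\big|=\Big|\sum_e\big\langle u_e,(K_{i,t_1}\otimes K_{j,t_2})v_e\big\rangle\Big|\le\|K_{i,t_1}\|\,\|K_{j,t_2}\| .\qedhere
\]
\end{proof}

\subsection{Consistent Matrices Have a Small Mean}\label{sec:flat}

\begin{proposition}\label{prop:mean}
If $H$ is normalized and consistent, then $|\E H|\le12\,(2^{12}k/d)^{k/8}$.
\end{proposition}

\begin{proof}
Let $f=f_H$. Let $P_m(t)=\sum_{i+j<m}c_{ij}t_1^it_2^j$ consist of the terms of degree less than $m$ in its Taylor series at the origin. For $1\le m\le k$, Taylor's theorem and Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:taylor}
|f(t)-P_m(t)|\le4\sigma^me^{\|t\|^2/4}\sum_{i+j=m}\frac{|t_1|^i|t_2|^j}{\sqrt{i!\,j!}} .
\end{equation}
We use this bound twice: at order $k$ near the origin, and at order $k/2$ on the whole plane.

\emph{Step 1: the low-order coefficients are small.}
If $|t_1|,|t_2|\le\eta$, then \eqref{eq:taylor} gives
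\[
|f(t)-P_k(t)|\le4e^{1/2}(k+1)\sigma^k\eta^k\le\eta^k,
\]
since $\sigma\le1/8$ and $k\ge2$. By Lemma~\ref{lem:sign}, it follows that $q(t)P_k(t)\ge-2\eta^k$ whenever $\tau\le|t_1|,|t_2|\le\eta$. As $\eta\Gamma\subset[\tau,\eta]$, Lemma~\ref{lem:corner} applies to the polynomial $P_k(\eta t)/(2\eta^k)$. It gives
\[
|c_{ij}|\le4\,\eta^{k-i-j}\lambda^{-(i+j)}\qquad(i+j<k).
\]
From now on let $m=k/2$. For $i+j<m$ we obtain
\begin{equation}\label{eq:coef}
|c_{ij}|\le4(\eta/\lambda)^m=4d^{-m}.
\end{equation}

\emph{Step 2: the mean is small.}
For a standard normal $Z$ we have $\E|Z|^i\le\sqrt{(2i-1)!!}$. This is at most $m^{i/2}$ when $i\le m$, and it is always at most $\sqrt{2^i\,i!}$. The polynomial $P_m$ has at most $m^2\le4^m$ terms. So by \eqref{eq:coef}, for a standard Gaussian $T\in\R^2$,
\[
\E|P_m(T)|\le4\Big(\frac{4\sqrt m}d\Big)^m\le4\sigma^m .
\]
Also,
\[
\E\big[e^{Z^2/4}|Z|^i\big]=\sqrt2\cdot2^{i/2}\,\E|Z|^i\le\sqrt2\cdot2^i\sqrt{i!}\,.
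\]
Substituting this into \eqref{eq:taylor} gives
\[
\E|f(T)-P_m(T)|\le8(m+1)(2\sigma)^m\le8(4\sigma)^m .
\]
By \eqref{eq:mean}, we conclude that $|\E H|\le12(4\sigma)^m=12\,(2^{12}k/d)^{k/8}$.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

We need the following standard consequence of Forster's theorem.

\begin{lemma}\label{lem:forster}
If $\sr(F)=r$, then some normalized and consistent matrix $G$ has $\E|G|\ge1/(2r)$.
\end{lemma}

\begin{proof}
Let $u_a,v_y\in\R^r$ represent $F$, and let $\pi$ be the law of the selected column. Choose a list of at least $r$ columns, with repetitions, in which each column $y$ has relative frequency at most $2\pi(y)$. Give each item of the list its own small perturbation of $v_y$, so that any $r$ of the resulting vectors are linearly independent. There are finitely many sign conditions and all are strict, so small perturbations preserve them.

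Apply the matrix $A$ of Fact~\ref{fact:forster} to these vectors, apply $A^{-\top}$ to the vectors $u_a$, and rescale everything to unit length. Signs are again preserved. For each new row vector $u'_a$, the average of $\ip{u'_a}{v'}^2$ over the list is $1/r$. Hence the average of $|\ip{u_a'}{v'}|$ is at least $1/r$.

Let $\bar v_y$ be the mean of the new vectors belonging to column $y$, or $0$ if $y$ is not in the list. Set $G(a,y)=\ip{u_a'}{\bar v_y}$. This matrix is normalized and consistent. The inner products averaged within one entry all have the same sign, so $\sum_y2\pi(y)|G(a,y)|\ge1/r$ for every row $a$. The selected row and column are independent, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\sr(F)$, and let $G(a,y)=\ip{u_a}{v_y}$ be the matrix from Lemma~\ref{lem:forster}. Write $G^2$ for its entrywise square, and consider
\[
H=\frac{G-G^2}2,\qquad H(a,y)=\Big\langle\frac{(u_a,\;u_a\otimes u_a)}{\sqrt2},\ \frac{(v_y,\;-v_y\otimes v_y)}{\sqrt2}\Big\rangle .
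\]
This factorization shows that $H$ is normalized. It is also consistent, because $H=G(1-G)/2$ entrywise and $G\le1$. Applying Proposition~\ref{prop:mean} to both $G$ and $H$ gives
\[
\frac1{4r^2}\le(\E|G|)^2\le\E G^2=\E G-2\,\E H\le36\Big(\frac{2^{12}k}d\Big)^{k/8}.
\]
Therefore
\[
r\ge\frac1{12}\Big(\frac d{2^{12}k}\Big)^{k/16}.
\]
Since $k\ge2$ and $d/k\ge1/c$, the right side is at least $(d/k)^{k/32}$ when $c$ is small enough.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that adding a second linear test to a screening process raises the number of features needed for a linear representation from linear to exponential. Together with \cite{aps}, this shows that over $\R^n$ a learner that adapts to the data is superpolynomially faster than any learner that writes down a fixed exact representation.

Our results concern exact representation. They do not show that learning two halfspaces is computationally hard, and the existence of a polynomial-time learner remains open. They also do not rule out a small feature map that allows a small constant error under every distribution.

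Two quantitative questions remain. Over the cube with unrestricted weights, the sign-rank now lies between $n^{\Omega(\sqrt n)}$ and $2^n$. Our proof stops at $k\approx\sqrt n$ because two random vertices of the cube coincide with probability $2^{-n}$, which limits the smoothing. In a fixed dimension, our bound does not grow with the precision. So it does not decide whether the sign-rank of an intersection is bounded by some function of the two sign-ranks (see \cite{hhptz}). It does show that any such function must be at least exponential.

\section{Proofs of Section~\ref{sec:results}}\label{sec:deferred}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Upper bounds.} Both scores are integers of magnitude at most $nW^2+W\le2W^3$. By Fact~\ref{fact:brs}, every classifier in either class is the sign of a polynomial in $y$ of degree at most $D=\lceil CL\rceil$, for an absolute constant $C\ge1$. Take the monomials of degree at most $D$ as features. Their number is
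\[
\binom{n+D}D\le\Big(\frac{e(n+D)}D\Big)^D=(2n/L)^{O(L)},
\]
which is also $n^{O(L)}$.

\emph{Lower bounds.} Let $d=\min(\lfloor n/2\rfloor,\lfloor W^{1/6}\rfloor)$. Giving weight zero to unused coordinates shows that the matrix \eqref{eq:F} is a submatrix of the matrix of the class. Let $k$ be the largest even integer that is at most $\min(L/80,\,cd)$ in part (a), and at most $\min(L/80,\,c\sqrt d)$ in part (b). Then $2^{40k}d^3\le W$. The assumed upper bounds on $L$ give $d=\Omega(L)$ in part (a) and $\sqrt d=\Omega(L)$ in part (b). So for large $n$ we have $k\ge2$ and $k=\Theta(L)$. Theorem~\ref{thm:main} gives sign-rank $(d/k)^{\Omega(L)}$.

It remains to bound $d/k$. Since $W\ge n$, we have $\sqrt d\ge n^{1/13}$ for large $n$. In part (b), $d/k\ge\sqrt d\ge n^{1/13}$. In part (a), if $d=\lfloor n/2\rfloor$, then $d/k\ge80d/L\ge2n/L$. Otherwise $d=\lfloor2^{L/6}\rfloor$, so $k\le\sqrt d$ for large $n$, and again $d/k\ge n^{1/13}$.
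\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upp}]
The function $g$ is the sign of $a\cdot y+\frac12$, so $\sr(g)\le d+1$. The matrix of $g\wedge g$ is \eqref{eq:F} in the grid case with $W=2^d$. Let $k$ be the largest even integer that is at most $\min(cd,d/80)$. For large $d$ we have $2^{40k}d^3\le2^d$, so Theorem~\ref{thm:main} gives $\sr(g\wedge g)\ge2^{\Omega(d)}$. Theorem~\ref{thm:tight}(a), with $n=2d$, gives $\sr(g\wedge g)\le2^{O(d)}$. Fact~\ref{fact:ps} now yields both communication bounds. In particular, $\UPPcc$ is not closed under intersection.

The class contains the constants and is closed under negation. It is also closed under parity, since the entrywise product of matrices of ranks $r$ and $r'$ has rank at most $rr'$. So every affine operation preserves it.

Conversely, write a non-affine operation as a multilinear polynomial over $\mathbb F_2$. Among its monomials of degree at least $2$, choose one that is minimal under inclusion. Set the variables outside this monomial to $0$, and all but two of the variables inside it to $1$. What remains is $z_1z_2$ plus an affine function, which is a conjunction up to negating the inputs and the output. Closure under the operation would therefore imply closure under intersection.
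\end{proof}

\end{document}
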